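\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\Hel}{\mathsf H}
\newcommand{\Cint}{C_{\mathrm{int}}}
\newcommand{\Rloc}{R_{\mathrm{loc}}}
\newcommand{\Lref}{L_{\mathrm{ref}}}
\newcommand{\epath}{\varepsilon_{\mathrm{path}}}
\newcommand{\Qh}{Q^\star_{\mathrm{hard}}}
\newcommand{\muh}{\mu_{\mathrm{hard}}}
\newcommand{\xih}{\xi_{\mathrm{hard}}}

\title{Soft Fitted Q-Iteration without Restricted Curvature:\\
A Short Proof of Global Convergence under Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
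Fitted \(Q\)-iteration (FQI) learns a policy from logged transitions by
repeated regression, and it can be unstable when the fitted class is not
Bellman complete. Van der Laan and Kallus showed that soft FQI converges from
any starting point without completeness, provided that the regressions are
weighted by discounted occupancies and the temperature is lowered gradually.
We give a simpler, self-contained proof of this theorem in its population and
finite-sample forms. The key step is to apply the projection inequality in
the measure that the regression actually uses, and then to change measure on
both sides at a cost given by the Hellinger distance. The resulting one-step
bound covers exact weights, estimated weights, and the continuation to hard
FQI. Hoeffding's inequality is the only concentration result needed. We
recover the original rates, schedule conditions, and error bounds, and we
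remove the restricted-curvature assumption on the estimated weights.
\end{abstract}

\section{Introduction}

Fitted \(Q\)-iteration (FQI) alternates between forming Bellman targets and
fitting them by least squares \citep{ernst2005,munos2008}. The Bellman step
contracts in the supremum norm, but the fitting step is a projection in an
\(L^2\) norm, and their composition can be unstable. The usual remedy is
\emph{Bellman completeness}, under which the population projection has no
effect.

\citet{source} found another remedy for Kullback--Leibler (KL)-regularized,
or soft, control. Their method weights each regression by the discounted
occupancy of a recent policy and anneals the temperature. Their main result
is global convergence of this method. It has a population form (their
Theorem~2) and a finite-sample form with estimated weights (their Theorem~4).
Their Theorem~1 is a local version, and their Theorems~3 and~5 continue the
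iteration to unregularized, or hard, control.

Much of the difficulty in their proof comes from comparing projections taken
under different measures. The fit with estimated weights is compared with the
projection under the exact occupancy. In the hard phase, that projection is in
turn compared with the projection under the optimal occupancy.

Our key observation is that neither comparison is needed. A projection onto a
convex class moves its argument no farther from any member of the class,
whatever measure is used. Both sides of this inequality are norms of functions
that are uniformly small near the solution. The measure can therefore be
changed \emph{after} projecting, at little cost.

\textbf{Contributions.}
We prove all five theorems, keeping their numbering, from four lemmas. The
original proofs occupy five appendices containing nineteen lemmas. The savings
come from the following changes.
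\begin{enumerate}
\item \textbf{One update bound for all weights.}
Lemma~\ref{lem:update} replaces the comparison with the exact projection and
the localization of its residual. It needs no restricted curvature, and it
measures weight error in Hellinger distance instead of relative \(L^2\) norm.

\item \textbf{Operator bounds without derivatives.}
One consequence of the Gibbs variational formula gives the local and
high-temperature contractions, the drift between temperatures, and the
soft-to-hard bias. The Fr\'echet derivative, the integration along segments,
and the construction of a subsolution all disappear.

\item \textbf{An elementary regression bound.}
Symmetrization and one chain of Hoeffding bounds control the sampling error.
This replaces two imported local maximal inequalities and the entropy
calculations for value, product, and star-hull classes.

\item \textbf{Hard FQI from the same bound.}
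We regard the current greedy occupancy as an estimate of the optimal one. The
triangle inequality for the Hellinger distance then does the work of the
original norm-comparison and projection-stability lemmas.
\end{enumerate}

\subsection{Related Work}

\textbf{Occupancy weighting and annealing.}
The algorithm and the theorems are due to \citet{source}. We also keep several
ideas from their proof: domination of nearby softmax policies, interpolation
through the restart distribution, absorption of the weight error by Young's
inequality, the warm-start induction, and the margin bound on greedy
occupancies. Contraction in an on-policy norm goes back to
\citet{tsitsiklis1997}. The two-point contraction in
Lemma~\ref{lem:operator}(c) is stated in
\citet[Proposition~S16]{tournaments}. For policy evaluation, \citet{fqe} also
compare each fit with the exact projection under a restricted-curvature
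condition. We know of no other proof of the annealing theorems.

\textbf{Variational and change-of-measure inequalities.}
The variational description of soft values is standard in regularized control
\citep{geist2019}, and \citet{source} use it to bound the temperature drift.
Changing measure through the Hellinger distance is also standard; see
\citet{foster2021} for related inequalities in decision making. What we add
is its use on both sides of the projection inequality.

\textbf{Least squares over convex classes.}
The rate in Lemma~\ref{lem:regression} is classical, and we claim no novelty
for it. Our proof combines symmetrization with a negative quadratic offset
\citep{liang2015} and chaining \citep{dudley1967}. Related offset bounds
appear in \citet{vijaykumar2021} and \citet{kanade2022}.

\section{Preliminaries}

\subsection{Soft Control and Discounted Occupancies}

The Markov decision process has a standard Borel state space, a finite action
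set with at least two elements, a transition kernel \(P\), and a discount
\(\gamma\in(0,1)\). Rewards satisfy \(|R|\le B_R\) and have conditional mean
\(\bar r(s,a)\). Write \((\pi f)(s)=\sum_a\pi(a\mid s)f(s,a)\),
\((Pv)(s,a)=\E[v(S')\mid s,a]\), and \(P_\pi f=P(\pi f)\). The reference
policy satisfies
\(\Lref:=\sup_{s,a}\log\{1/\pi_{\mathrm{ref}}(a\mid s)\}<\infty\).
The offline state-action law \(\nu_b\) has state marginal \(\nu_0\), and
\(\nu_{\mathrm{ref}}:=\nu_0\otimes\pi_{\mathrm{ref}}\).

For bounded measurable \(Q\) and \(\tau>0\), set
\[
V_{\tau,Q}:=\tau\log\bigl(\pi_{\mathrm{ref}}\,e^{Q/\tau}\bigr),
\qquad
\pi_{\tau,Q}(a\mid s):=\pi_{\mathrm{ref}}(a\mid s)\,
e^{\{Q(s,a)-V_{\tau,Q}(s)\}/\tau}.
\]
At \(\tau=0\), let \(V_{0,Q}(s):=\max_aQ(s,a)\), and let \(\pi_{0,Q}\) be
greedy for \(Q\) under a fixed deterministic tie-breaking rule. For
\(\tau\ge0\), the operator \(\T_\tau Q:=\bar r+\gamma PV_{\tau,Q}\) is a
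\(\gamma\)-contraction in the supremum norm. Its fixed point is
\(Q_\tau^\star\), written \(\Qh\) when \(\tau=0\). Since
\(|V_{\tau,Q}|\le\|Q\|_\infty\), we have
\(\|Q_\tau^\star\|_\infty\le Q_{\max}:=\|\bar r\|_\infty/(1-\gamma)\).
The occupancy \(\mu_{\tau,Q}\) is the probability measure that solves
\begin{equation}
\label{eq:balance}
\mu_{\tau,Q}=(1-\gamma)\nu_{\mathrm{ref}}
+\gamma\mu_{\tau,Q}P_{\pi_{\tau,Q}}.
\end{equation}

\subsection{Projection and Change of Measure}

The fitted class \(\F\) is a nonempty set of bounded measurable functions. It
will be convex and compact in the supremum norm. Put
\[
B_\F:=\sup_{f\in\F}\|f\|_\infty,
\qquad
B:=\max\{2,\,B_R+2B_\F\}.
\]
For a finite measure \(\mu\), let \(\|\cdot\|_{2,\mu}\) be the \(L^2(\mu)\)
norm, and let \(U=\Pi_\F^\mu g\) be any minimizer of \(\|g-f\|_{2,\mu}\) over
\(f\in\F\). Convexity gives \(\langle g-U,f-U\rangle_\mu\le0\), or
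equivalently
\begin{equation}
\label{eq:pythagoras}
\|g-U\|_{2,\mu}^2+\|U-f\|_{2,\mu}^2\le\|g-f\|_{2,\mu}^2,
\qquad f\in\F.
\end{equation}

Suppose that the finite measures \(\mu,\mu'\) have densities \(p,p'\) under a
common measure \(\nu\). Their Hellinger distance is
\(\Hel(\mu,\mu'):=\|\sqrt p-\sqrt{p'}\|_{2,\nu}\). It is a metric and does not
depend on \(\nu\). The triangle inequality for \(g\sqrt p\) and
\(g\sqrt{p'}\) in \(L^2(\nu)\) gives
\begin{equation}
\label{eq:hellinger}
\bigl|\,\|g\|_{2,\mu}-\|g\|_{2,\mu'}\bigr|
\le\Hel(\mu,\mu')\,\|g\|_\infty .
\end{equation}
Both norms have coefficient one in \eqref{eq:hellinger}. This is why a
contraction can survive the change of measure.

\section{Occupancy-Reweighted Soft FQI}

Both versions of the algorithm of \citet{source} repeat a single kind of
update. Given a temperature \(\tau\) and an occupancy \(\mu\), the
\emph{population} update of \(Q\) is \(Q^+=\Pi_\F^\mu\T_\tau Q\). The
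\emph{empirical} update uses a weight \(\widehat w\), chosen so that the
measure \(\widehat w\nu_b\) estimates \(\mu\), and returns a measurable choice
of
\begin{equation}
\label{eq:erm}
Q^+\in\argmin_{f\in\F}\sum_{i=1}^m\widehat w(S_i,A_i)
\{R_i+\gamma V_{\tau,Q}(S_i')-f(S_i,A_i)\}^2.
\end{equation}
Each empirical update receives a fresh batch of i.i.d.\ transitions with
\((S_i,A_i)\sim\nu_b\), independent of everything used before it, including
\(\widehat w\). We use the same symbols for the iterates of both versions.

\textbf{Positive-temperature annealing.}
Take integers \(J,K\ge1\) and temperatures
\(\tau_j:=\tau_0(\tau_{\mathrm{tar}}/\tau_0)^{j/J}\) for \(0\le j\le J\),
where \(\tau_0>\tau_{\mathrm{tar}}>0\). Stage \(j\) starts at
\(Q_{j,0}\in\F\) and freezes \(\mu_j:=\mu_{\tau_j,Q_{j,0}}\), along with one
weight \(\widehat w_j\) in the empirical version. It makes \(K\) updates with
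\((\tau_j,\mu_j)\), producing \(Q_{j,1},\ldots,Q_{j,K}\), and passes on
\(Q_{j+1,0}:=Q_{j,K}\). The last population stage may run indefinitely.

\textbf{Hard FQI continuation.}
Anneal to \(\tau_{\mathrm{tar}}=\tau_{\mathrm{sw}}\) and set
\(Q_0^{\mathrm h}:=Q_{J,K}\). Obtain \(Q_{k+1}^{\mathrm h}\) from
\(Q_k^{\mathrm h}\) by one update with \(\tau=0\) and
\(\mu_k^{\mathrm h}:=\mu_{0,Q_k^{\mathrm h}}\). The empirical version makes
\(K_{\mathrm{hard}}\) such updates, with weights \(\widehat w_k^{\mathrm h}\)
and batch size \(m_{\mathrm h}\).

\section{Population Convergence Analysis}

\subsection{Local Convergence at a Positive Temperature}

The conditions and constants in this section are those of \citet{source}.
\begin{itemize}
\item[\textbf{C1)}] \textbf{Regularity.}
The class \(\F\) is convex, and it is compact under \(\|\cdot\|_\infty\).
\item[\textbf{C2)}] \textbf{Realizability.} \(Q_\tau^\star\in\F\).
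\item[\textbf{C3)}] \textbf{Interpolation.}
For some \(\alpha\in(0,1)\) and \(C_0<\infty\), all \(f,f'\in\F\) satisfy
\(\|f-f'\|_\infty\le C_0\|f-f'\|_{2,\nu_{\mathrm{ref}}}^\alpha\).
\end{itemize}
Define
\[
\Cint:=C_0(1-\gamma)^{-\alpha/2},\qquad
d(x,\varepsilon):=\Cint(x+\varepsilon)^\alpha+\varepsilon,\qquad
\rho_\tau(x,\varepsilon):=\sqrt\gamma\,e^{2d(x,\varepsilon)/\tau},
\]
and fix a radius \(\Rloc>0\).

\begin{theorem}[Local population convergence]
\label{thm:local}
Let \(\tau>0\), and assume C1--C3 and \(\rho_\tau(\Rloc,0)<1\). Let
\(Q_0\in\F\), \(\mu:=\mu_{\tau,Q_0}\), and \(Q_{k+1}:=\Pi_\F^\mu\T_\tau Q_k\).
If \(\|Q_0-Q_\tau^\star\|_{2,\mu}\le\Rloc\), then
\[
\|Q_k-Q_\tau^\star\|_{2,\mu}
\le\rho_\tau(\Rloc,0)^k\,\|Q_0-Q_\tau^\star\|_{2,\mu},\qquad k\ge0.
\]
\end{theorem}

\subsection{Global Convergence via Temperature Annealing}

The first stage is described by \(\rho_{\mathrm{init}}:=(1+\sqrt\gamma)/2\),
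\(D_\F:=2\max\{2B_\F,B_\F+Q_{\max}\}\), and
\[
\tau_{\mathrm{init}}:=\frac{D_\F}{\log(\rho_{\mathrm{init}}^2/\gamma)},
\qquad
R_{\mathrm{init}}:=\sup_{Q\in\F}\|Q-Q_{\tau_0}^\star\|_{2,\mu_{\tau_0,Q}}.
\]
The class may be misspecified at every temperature. Let
\(\varepsilon_j:=\min_{f\in\F}\|f-Q_{\tau_j}^\star\|_\infty\),
\(\epath:=\max_{0\le j\le J}\varepsilon_j\), and
\[
\bar\rho:=\max\Bigl\{\rho_{\mathrm{init}},\,
\max_{1\le j\le J}\rho_{\tau_j}(\Rloc,\varepsilon_j)\Bigr\},
\qquad
\err_{\mathrm{pop}}(\varepsilon):=\frac{2\varepsilon}{1-\bar\rho}.
\]
For a rate \(\rho\) and an error function \(\err\), the \emph{schedule
condition} is
\begin{equation}
\label{eq:schedule}
\begin{gathered}
\tau_0\ge\tau_{\mathrm{init}},\qquad \bar\rho<1,\qquad \err(\epath)<\Rloc,\\
d\Bigl(\rho^K\max\{R_{\mathrm{init}},\Rloc\}+\err(\epath),\,\epath\Bigr)
+\frac{\gamma\tau_0\Lref}{(1-\gamma)J}\log\frac{\tau_0}{\tau_{\mathrm{tar}}}
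\le\Rloc .
\end{gathered}
\end{equation}

\begin{theorem}[Global population convergence]
\label{thm:pop}
Assume C1, C3, and \eqref{eq:schedule} with
\((\rho,\err)=(\bar\rho,\err_{\mathrm{pop}})\). For every \(Q_{0,0}\in\F\),
the population iterates satisfy
\[
\|Q_{J,k}-Q_{\tau_{\mathrm{tar}}}^\star\|_{2,\mu_J}
\le\bar\rho^{\,k}\Rloc+\err_{\mathrm{pop}}(\varepsilon_J),\qquad k\ge0.
\]
\end{theorem}

\subsection{Global Convergence with a Hard FQI Continuation}

Let \(\muh:=\mu_{0,\Qh}\), and let \(\xih\) be its state marginal. Let
\(G(s)\) be the difference between the two largest entries of
\(\Qh(s,\cdot)\), counted with multiplicity.
\begin{itemize}
\item[\textbf{H1)}] \textbf{Hard realizability.} \(\Qh\in\F\).
\item[\textbf{H2)}] \textbf{Margin.}
For some \(C_G<\infty\) and \(\beta>0\) with \(\alpha(1+\beta/2)>1\), we have
\(\xih\{G\le u\}\le C_Gu^\beta\) for all \(u\in(0,1]\).
\end{itemize}
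For a radius \(\bar R\), the \emph{switch condition} is
\begin{equation}
\label{eq:switch}
d\bigl(\rho^K\Rloc+\err(\varepsilon_J),\,\varepsilon_J\bigr)
+\frac{\gamma\Lref}{1-\gamma}\tau_{\mathrm{sw}}\le\bar R.
\end{equation}

\begin{theorem}[Population convergence to the hard optimum]
\label{thm:hard}
Assume H1, H2, and the hypotheses of Theorem~\ref{thm:pop} with
\(\tau_{\mathrm{tar}}=\tau_{\mathrm{sw}}\). There is \(R_{\mathrm{hard}}>0\),
depending only on \(\gamma,\alpha,\beta,C_0,C_G,B\), with the following
property. If \eqref{eq:switch} holds with
\((\rho,\err,\bar R)=(\bar\rho,\err_{\mathrm{pop}},R_{\mathrm{hard}})\), then
for every \(Q_{0,0}\in\F\) and \(k\ge0\),
\[
\|Q_k^{\mathrm h}-\Qh\|_{2,\muh}
\le\Bigl(\frac{1+\sqrt\gamma}{2}\Bigr)^k\|Q_0^{\mathrm h}-\Qh\|_{2,\muh}
\le R_{\mathrm{hard}}.
\]
\end{theorem}

\section{Finite-Sample Guarantees}

Let \(N(u)\) be the supremum, over finitely supported probability measures
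\(\mathsf P\), of the \(u\)-covering number of \(\F\) in \(L^2(\mathsf P)\).
The entropy integral and the critical radius are
\[
\mathcal J(\delta):=\int_0^\delta\sqrt{\log N(u)}\,\mathrm du,
\qquad
\delta_m:=\inf\{\delta>0:\mathcal J(\delta)\le\sqrt m\,\delta^2\}
\vee\sqrt{\frac{\log(em)}m}.
\]
\begin{itemize}
\item[\textbf{C4\('\))}] \textbf{Bounded weights.}
For some \(B_w\in(0,\infty)\), every weight used satisfies
\(0\le\widehat w\le B_w\), \(\nu_b\)-almost surely.
\end{itemize}
Fix \(\eta\in(0,1/4)\) and any constants \(C_w\ge B\) and
\(C_{\mathrm{reg}}\ge cB\sqrt{B_w}\), where \(c\) is the universal constant of
Lemma~\ref{lem:regression}. Abbreviate \(C_1:=C_w(1+\Cint)\).

\subsection{Positive-Temperature Annealing}

Given a deterministic \(\delta_w>0\), put
\(\rho_{\mathrm{ann}}:=(1+\bar\rho)/2\) and
\begin{align*}
\delta_{\mathrm{reg}}&:=C_{\mathrm{reg}}
\Bigl\{\delta_m+\sqrt{\log\{e(J+1)K/\eta\}/m}\Bigr\},\\
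\err_{\mathrm{ann}}(\varepsilon)&:=
\frac{\delta_{\mathrm{reg}}+2\varepsilon+C_1\delta_w\varepsilon^\alpha}
{1-\rho_{\mathrm{ann}}}
+\Bigl(\frac{C_1\delta_w}{1-\rho_{\mathrm{ann}}}\Bigr)^{1/(1-\alpha)}.
\end{align*}

\begin{theorem}[Global finite-sample convergence]
\label{thm:fs}
Assume C1, C3, C4\('\), and \eqref{eq:schedule} with
\((\rho,\err)=(\rho_{\mathrm{ann}},\err_{\mathrm{ann}})\). Run the empirical
algorithm from any \(Q_{0,0}\in\F\), and suppose that
\(\max_j\Hel(\widehat w_j\nu_b,\mu_j)\le\delta_w\) with probability at least
\(1-\eta\). Then, with probability at least \(1-2\eta\),
\[
\|Q_{J,K}-Q_{\tau_{\mathrm{tar}}}^\star\|_{2,\mu_J}
\le\rho_{\mathrm{ann}}^K\Rloc+\err_{\mathrm{ann}}(\varepsilon_J).
\]
\end{theorem}

This contains Theorem~4 of \citet{source}. There, \(C_{\mathrm{reg}}\) and
\(C_w\) are unspecified structural constants, free of \(\gamma\) and the
temperatures. Our thresholds have the same property, and any larger values are
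allowed. That theorem assumes \(\mu_j=w_j\nu_b\) and bounds
\(\|\widehat w_j/w_j-1\|_{2,\mu_j}\) by \(\delta_w\), which implies our
hypothesis. Indeed, \eqref{eq:balance} gives
\(w_j\ge(1-\gamma)e^{-\Lref}>0\) almost surely, and
\((\sqrt x-\sqrt y)^2\le(x-y)^2/y\) then gives
\[
\Hel(\widehat w_j\nu_b,\mu_j)\le\|\widehat w_j/w_j-1\|_{2,\mu_j}.
\]

The original Condition~C4 also requires restricted curvature:
\(\E_{\nu_b}[\widehat w_jH^2]\ge\underline\lambda_\F\|H\|_{2,\mu_j}^2\) on
\(\F-\F\) for some \(\underline\lambda_\F>0\). This can fail for very accurate
weights. For example, let \(\F\) be a bounded Lipschitz ball on the state
space \([0,1]\), with \(\nu_0\) uniform. Setting a bounded exact weight to
zero on a short interval destroys curvature, because \(\F-\F\) contains a bump
supported there. The Hellinger error nevertheless tends to zero with the
length of the interval.

\subsection{Hard FQI Continuation}

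Given a deterministic \(\delta_{w,\mathrm h}>0\), put
\(\rho_{\mathrm{hard,fs}}:=(3+\sqrt\gamma)/4\) and
\begin{align*}
\delta_{\mathrm{reg,h}}&:=C_{\mathrm{reg}}
\Bigl\{\delta_{m_{\mathrm h}}
+\sqrt{\log(eK_{\mathrm{hard}}/\eta)/m_{\mathrm h}}\Bigr\},\\
\err_{\mathrm{hard}}&:=\frac{\delta_{\mathrm{reg,h}}}{1-\rho_{\mathrm{hard,fs}}}
+\Bigl(\frac{C_1\delta_{w,\mathrm h}}{1-\rho_{\mathrm{hard,fs}}}
\Bigr)^{1/(1-\alpha)}.
\end{align*}

\begin{theorem}[Finite-sample convergence to the hard optimum]
\label{thm:fshard}
Assume H1, H2, and the hypotheses of Theorem~\ref{thm:fs} with
\(\tau_{\mathrm{tar}}=\tau_{\mathrm{sw}}\). Suppose that
\(\max_{k<K_{\mathrm{hard}}}
\Hel(\widehat w_k^{\mathrm h}\nu_b,\mu_k^{\mathrm h})\le\delta_{w,\mathrm h}\)
with probability at least \(1-\eta\). There is \(R_{\mathrm{hard,fs}}>0\),
depending only on \(\gamma,\alpha,\beta,C_0,C_G,C_w\), with the following
property. If \(\err_{\mathrm{hard}}\le R_{\mathrm{hard,fs}}\) and
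\eqref{eq:switch} holds with
\((\rho,\err,\bar R)=(\rho_{\mathrm{ann}},\err_{\mathrm{ann}},
R_{\mathrm{hard,fs}})\), then, with probability at least \(1-4\eta\),
\[
\|Q_{K_{\mathrm{hard}}}^{\mathrm h}-\Qh\|_{2,\muh}
\le\rho_{\mathrm{hard,fs}}^{K_{\mathrm{hard}}}R_{\mathrm{hard,fs}}
+\err_{\mathrm{hard}}.
\]
\end{theorem}

\section{Discussion}

Apart from the bound \(B_w\), the proof sees the weights only through their
Hellinger distance from an occupancy in which the Bellman operator contracts.
Estimation error, clipping, and changes in the greedy policy therefore add up
by the triangle inequality. Generalized KL divergence dominates squared
Hellinger distance, so KL guarantees for ratio estimation, such as those of
\citet{fore}, can be inserted directly. As in the original analysis, convexity
of the class and fresh regression batches are essential to the argument.

\appendix
\setcounter{equation}{0}
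\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\bigskip
\noindent
Appendix~\ref{app:det} contains the three deterministic lemmas, and
Appendix~\ref{app:reg} contains the regression bound, which only the
finite-sample theorems use. Appendix~\ref{app:anneal} proves the annealing
theorems, and Appendix~\ref{app:hard} treats the hard continuation.
Conditions C1 and C3 hold throughout. For the population theorems, take
\(C_w=B\).

\section{Operator Bounds and the One-Step Inequality}
\label{app:det}

\subsection{Operator Bounds}

\begin{lemma}[Consequences of the variational formula]
\label{lem:operator}
Let \(\tau,\tau'\ge0\), let \(Q,Q',Q_0\) be bounded, and put \(H:=Q-Q'\).
\begin{itemize}
\item[(a)] At every state,
\((V_{\tau,Q}-V_{\tau,Q'})^2\le\max\{\pi_{\tau,Q}H^2,\,\pi_{\tau,Q'}H^2\}\).
\item[(b)]
\(\|Q_\tau^\star-Q_{\tau'}^\star\|_\infty\le\gamma\Lref|\tau-\tau'|/(1-\gamma)\).
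\item[(c)] If \(\tau>0\) and both \(Q\) and \(Q'\) are within \(u\) of \(Q_0\)
in the supremum norm, then, with \(\mu:=\mu_{\tau,Q_0}\),
\[
\|\T_\tau Q-\T_\tau Q'\|_{2,\mu}\le\sqrt\gamma\,e^{u/\tau}\|H\|_{2,\mu}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For \(\tau>0\) and any policy \(\pi\), the definitions give, at every state,
\[
\pi Q-\tau\KL(\pi\|\pi_{\mathrm{ref}})=V_{\tau,Q}-\tau\KL(\pi\|\pi_{\tau,Q}).
\]
Thus \(V_{\tau,Q}\) is the maximum of the left side over \(\pi\), attained at
\(\pi_{\tau,Q}\). This statement also holds at \(\tau=0\). Insert
\(\pi_{\tau,Q}\) into the maximum for \(V_{\tau',Q'}\). Since
\(0\le\KL(\pi\|\pi_{\mathrm{ref}})\le\Lref\), we get
\begin{equation}
\label{eq:gibbs}
V_{\tau,Q}-V_{\tau',Q'}\le\pi_{\tau,Q}H+\Lref|\tau-\tau'|.
\end{equation}
Apply \eqref{eq:gibbs} in both directions. With \(\tau'=\tau\), it gives
\(\pi_{\tau,Q'}H\le V_{\tau,Q}-V_{\tau,Q'}\le\pi_{\tau,Q}H\), and Jensen's
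inequality yields (a). With \(Q=Q_\tau^\star\) and \(Q'=Q_{\tau'}^\star\), it
gives \(\|H\|_\infty\le\gamma\|H\|_\infty+\gamma\Lref|\tau-\tau'|\), which is
(b).

In (c), the softmax formula shows that \(\pi_{\tau,Q}\) and \(\pi_{\tau,Q'}\)
are at most \(e^{2u/\tau}\pi_{\tau,Q_0}\). Jensen's inequality, (a), and
\eqref{eq:balance} now give
\[
\|\T_\tau Q-\T_\tau Q'\|_{2,\mu}^2
\le\gamma^2e^{2u/\tau}\mu P_{\pi_{\tau,Q_0}}H^2
\le\gamma e^{2u/\tau}\|H\|_{2,\mu}^2.\qedhere
\]
\end{proof}

\subsection{One Update with Approximate Weights}

Fix \(\tau\ge0\) and any occupancy \(\mu\). Let \(f^\circ\in\F\) attain
\(\varepsilon:=\min_{f\in\F}\|f-Q_\tau^\star\|_\infty\). By \eqref{eq:balance},
\(\mu\ge(1-\gamma)\nu_{\mathrm{ref}}\). Hence C3 shows that every \(Q\in\F\)
with \(\|Q-Q_\tau^\star\|_{2,\mu}\le x\) satisfies
\begin{equation}
\label{eq:interp}
\|Q-f^\circ\|_\infty\le\Cint(x+\varepsilon)^\alpha,
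\qquad
\|Q-Q_\tau^\star\|_\infty\le d(x,\varepsilon).
\end{equation}
Call \(Q^+\in\F\) a \emph{\((\delta,\kappa)\)-update} of \(Q\in\F\) for
\((\tau,\mu)\) if some finite measure \(\widehat\mu\) satisfies
\[
\|Q^+-\Pi_\F^{\widehat\mu}\T_\tau Q\|_{2,\widehat\mu}\le\delta,
\qquad
\Hel(\widehat\mu,\mu)\le\kappa .
\]
A population update is a \((0,0)\)-update.

\begin{lemma}[One-step inequality]
\label{lem:update}
Let \(Q^+\) be a \((\delta,\kappa)\)-update of \(Q\) for \((\tau,\mu)\), and
let \(z\) be the larger of \(\|Q-Q_\tau^\star\|_{2,\mu}\) and
\(\|Q^+-Q_\tau^\star\|_{2,\mu}\). Then
\[
\|Q^+-Q_\tau^\star\|_{2,\mu}
\le\|\T_\tau Q-Q_\tau^\star\|_{2,\mu}+\delta+2\varepsilon
+C_1\kappa(z^\alpha+\varepsilon^\alpha).
\]
\end{lemma}

\begin{proof}
Put \(g:=\T_\tau Q\). By \eqref{eq:pythagoras},
\(\|Q^+-f^\circ\|_{2,\widehat\mu}\le\|g-f^\circ\|_{2,\widehat\mu}+\delta\).
Applying \eqref{eq:hellinger} to both sides gives
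\[
\|Q^+-f^\circ\|_{2,\mu}\le\|g-f^\circ\|_{2,\mu}+\delta
+\kappa\bigl(\|Q^+-f^\circ\|_\infty+\|g-f^\circ\|_\infty\bigr).
\]
Replacing \(f^\circ\) by \(Q_\tau^\star\) in the two \(L^2\) norms costs
\(2\varepsilon\). Supremum-norm contraction of \(\T_\tau\) and boundedness give
\[
\|g-f^\circ\|_\infty\le\min\{\|Q-f^\circ\|_\infty+2\varepsilon,\,B\}
\le\|Q-f^\circ\|_\infty+B\varepsilon^\alpha,
\]
because \(B\ge2\) and \(\min\{\varepsilon,1\}\le\varepsilon^\alpha\). By
\eqref{eq:interp}, the coefficient of \(\kappa\) is therefore at most
\(2\Cint(z+\varepsilon)^\alpha+B\varepsilon^\alpha
\le C_1(z^\alpha+\varepsilon^\alpha)\).
\end{proof}

The new error appears on both sides of this inequality, through \(z\). The
next lemma shows that this does not affect the rate.

\begin{lemma}[Scalar recursion]
\label{lem:scalar}
Let \(\lambda\in(0,1)\), \(a,b\ge0\), and \(\bar R\in(0,\infty]\). Take
\(\rho=(1+\lambda)/2\); when \(a=0\), the choice \(\rho=\lambda\) is also
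allowed. Put
\[
E:=\frac b{1-\rho}+\Bigl(\frac a{1-\rho}\Bigr)^{1/(1-\alpha)}.
\]
Let \((e_k)\) be a finite or infinite sequence of nonnegative reals with
\(\max\{e_0,E\}\le\bar R\). Suppose that, whenever \(e_k\le\bar R\),
\[
e_{k+1}\le\lambda z_k+b+az_k^\alpha,\qquad z_k:=\max\{e_k,e_{k+1}\}.
\]
Then \(e_k\le\rho^ke_0+E\) for every \(k\).
\end{lemma}

\begin{proof}
With \(x:=\{a/(1-\rho)\}^{1/(1-\alpha)}\), every \(z\ge0\) satisfies
\[
az^\alpha=(1-\rho)x^{1-\alpha}z^\alpha\le(\rho-\lambda)z+(1-\rho)x,
\]
since either \(a=0\) or \(\rho-\lambda=1-\rho\). So \(e_k\le\bar R\) implies
\(e_{k+1}-E\le\rho(z_k-E)\). If \(e_{k+1}>E\), this forces \(z_k=e_k\), as
\(\rho<1\). In all cases, \((e_{k+1}-E)_+\le\rho(e_k-E)_+\). In particular
\(e_{k+1}\le\max\{e_k,E\}\le\bar R\), and induction completes the proof.
\end{proof}

\section{Weighted Bellman Regression}
\label{app:reg}

Write \(|\cdot|\) for the Euclidean norm on \(\mathbb R^m\). For a vector
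\(\sigma\) of independent uniform signs, the inequality of
\citet{hoeffding1963} states that
\(\Pr\{\langle\sigma,v\rangle>|v|\sqrt{2x}\}\le e^{-x}\) for all
\(v\in\mathbb R^m\) and \(x\ge0\).

\begin{lemma}[Regression error in the weighted norm]
\label{lem:regression}
Fix \(\tau\ge0\), \(Q\in\F\), \(\eta'\in(0,1)\), and a weight
\(0\le\widehat w\le B_w\). Put \(\widehat\mu:=\widehat w\nu_b\) and
\(U:=\Pi_\F^{\widehat\mu}\T_\tau Q\). With probability at least \(1-\eta'\),
the update \eqref{eq:erm} satisfies
\[
\|Q^+-U\|_{2,\widehat\mu}
\le cB\sqrt{B_w}\Bigl\{\delta_m+\sqrt{\log(e/\eta')/m}\Bigr\},
\]
where \(c\) is a universal constant.
\end{lemma}

\begin{proof}
We may assume \(\delta_m<\infty\). Rescaling \(\widehat w\) changes neither
minimizer, so we may also assume \(B_w=1\). The suprema below are measurable
because \(\F\) is separable in the supremum norm.

\emph{Basic inequality.}
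Let \(\mathbb P\) be the law of a transition and \(\mathbb P_m\) the empirical
law of the batch \(O_1,\ldots,O_m\). The response
\(Y:=R+\gamma V_{\tau,Q}(S')\) has conditional mean \(\T_\tau Q\), so \(U\)
minimizes \(\mathbb P[\widehat w(Y-f)^2]\) over \(\F\). Since \(|Y-f|\le B\),
the functions
\[
g_f:=\frac{\widehat w\{(Y-U)^2-(Y-f)^2\}}{4B^2}
\qquad\text{satisfy}\qquad
|g_f-g_{f'}|\le\frac{\widehat w|f-f'|}{2B}.
\]
In particular \(g_{Q^+}^2\le q:=\widehat w(Q^+-U)^2/(4B^2)\). Applying
\eqref{eq:pythagoras} to \(Y\) under \(\widehat w\mathbb P_m\) and under
\(\widehat w\mathbb P\) gives \(\mathbb P_mg_{Q^+}\ge\mathbb P_mq\) and
\(-\mathbb Pg_{Q^+}\ge\mathbb Pq\). Hence
\begin{equation}
\label{eq:basic}
\frac{m\|Q^+-U\|_{2,\widehat\mu}^2}{4B^2}=m\mathbb Pq\le
Z:=m\sup_{f\in\F}\bigl\{2(\mathbb P_m-\mathbb P)g_f
-(\mathbb P_m+\mathbb P)g_f^2\bigr\}.
\end{equation}

\emph{Symmetrization.}
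Draw an independent batch \((O_i')\), write \(\E'\) for expectation over it,
and put \(v_f:=(g_f(O_i)-g_f(O_i'))_{i\le m}\). Since
\(x^2+y^2\ge(x-y)^2/2\), we have
\(Z\le\E'\sup_f\{2\sum_iv_{f,i}-|v_f|^2/2\}\). Exchanging \(O_i\) and \(O_i'\)
flips the sign of \(v_{f,i}\) and preserves the joint law. Jensen's inequality
therefore gives, for \(\theta>0\),
\begin{equation}
\label{eq:symm}
\E e^{\theta Z}\le\E e^{\theta W},
\qquad
W:=\sup_{f\in\F}\bigl\{2\langle\sigma,v_f\rangle-|v_f|^2/2\bigr\}.
\end{equation}

\emph{Chaining.}
Put \(r:=\sqrt m\,\delta_m\ge1\) and \(\ell_k:=\log N(2^{-k}\delta_m)\). The
map \(\delta\mapsto\mathcal J(\delta)/\delta^2\) is continuous and
nonincreasing, so \(\mathcal J(\delta_m)\le\sqrt m\,\delta_m^2\). Splitting the
integral into dyadic intervals gives \(\sum_{k\ge0}2^{-k}\sqrt{\ell_k}\le2r\).

Condition on both batches, and let \(\mathsf P\) be the empirical law of their
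\(2m\) state-action pairs. Then
\(|v_f-v_{f'}|\le\sqrt m\,\|f-f'\|_{2,\mathsf P}/B\). As \(B\ge2\), the set
\(\mathcal V:=\{v_f:f\in\F\}\) contains a \(2^{-k}r\)-net of at most
\(e^{\ell_k}\) points for each \(k\ge0\). For \(v\in\mathcal V\), let
\(v^{(k)}\) be a nearest point of this net, and let \(v^{(-1)}:=0\). The
increments \(v^{(k)}-v^{(k-1)}\) sum to \(v\). The \(k\)th has norm at most
\(3\cdot2^{-k}(|v|+r)\) and takes at most \(e^{2\ell_k}\) values as \(v\)
varies.

Fix \(t\ge0\), and apply Hoeffding's inequality to each of these values with
\(x=2\ell_k+k+1+t\). Outside an event of probability
\(\sum_ke^{-k-1-t}\le e^{-t}\) or less, every \(v\in\mathcal V\) satisfies
\[
\langle\sigma,v\rangle
\le3(|v|+r)\sum_{k\ge0}2^{-k}\sqrt{2(2\ell_k+k+1+t)}
\le c_1(|v|+r)(r+\sqrt t).
\]
Maximizing the resulting quadratic in \(|v|\) gives \(W\le c_2(r^2+t)\), where
\(c_1,c_2\) are universal. Thus \(W/c_2-r^2\) is stochastically dominated by a
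standard exponential variable, and \(\E e^{W/(2c_2)}\le2e^{r^2/2}\). By
\eqref{eq:symm} and Markov's inequality,
\(Z\le c_2\{r^2+2\log(2/\eta')\}\) with probability at least \(1-\eta'\).
Substituting into \eqref{eq:basic} proves the claim.
\end{proof}

\section{Proofs for Positive-Temperature Annealing}
\label{app:anneal}

\begin{proof}[Proof of Theorems~\ref{thm:pop} and~\ref{thm:fs}]
For Theorem~\ref{thm:pop}, set
\((\delta,\kappa,\rho,\err):=(0,0,\bar\rho,\err_{\mathrm{pop}})\). For
Theorem~\ref{thm:fs}, set
\((\delta,\kappa,\rho,\err):=
(\delta_{\mathrm{reg}},\delta_w,\rho_{\mathrm{ann}},\err_{\mathrm{ann}})\).
In the latter case, apply Lemma~\ref{lem:regression} to each batch,
conditionally on the past, with \(\eta'=\eta/\{(J+1)K\}\). Work on the event
where all these bounds and the weight bound hold, which has probability at
least \(1-2\eta\). In both cases, every update of stage \(j\) is now a
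\((\delta,\kappa)\)-update for \((\tau_j,\mu_j)\). Write
\(e_{j,k}:=\|Q_{j,k}-Q_{\tau_j}^\star\|_{2,\mu_j}\).

\emph{Within a stage.}
We apply Lemma~\ref{lem:operator}(c) to \(Q_{j,k}\) and \(Q_{\tau_j}^\star\),
with center \(Q_{j,0}\). For \(j=0\), boundedness permits \(u=D_\F/2\), and the
modulus is at most \(\rho_{\mathrm{init}}\) because
\(\tau_0\ge\tau_{\mathrm{init}}\). For \(j\ge1\) and
\(e_{j,0},e_{j,k}\le\Rloc\), \eqref{eq:interp} permits
\(u=2d(\Rloc,\varepsilon_j)\), and the modulus is
\(\rho_{\tau_j}(\Rloc,\varepsilon_j)\). In either situation,
Lemma~\ref{lem:update} gives, with \(z:=\max\{e_{j,k},e_{j,k+1}\}\),
\[
e_{j,k+1}\le\bar\rho z
+(\delta+2\varepsilon_j+C_1\kappa\varepsilon_j^\alpha)+C_1\kappa z^\alpha .
\]
This is the recursion of Lemma~\ref{lem:scalar} with \(\lambda=\bar\rho\) and
\(E=\err(\varepsilon_j)<\Rloc\). Taking \(\bar R=\infty\) for \(j=0\) and
\(\bar R=\Rloc\) otherwise, we obtain
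\begin{equation}
\label{eq:stage}
e_{j,k}\le\rho^ke_{j,0}+\err(\varepsilon_j)
\qquad\text{if \(j=0\) or \(e_{j,0}\le\Rloc\).}
\end{equation}

\emph{Between stages.}
Let \(j<J\), and suppose that \(j=0\) or \(e_{j,0}\le\Rloc\). Since
\(e_{0,0}\le R_{\mathrm{init}}\), \eqref{eq:stage} gives
\(e_{j,K}\le\rho^K\max\{R_{\mathrm{init}},\Rloc\}+\err(\epath)\). Also,
\(1-e^{-x}\le x\) gives
\(\tau_j-\tau_{j+1}\le(\tau_0/J)\log(\tau_0/\tau_{\mathrm{tar}})\). By
\eqref{eq:interp}, Lemma~\ref{lem:operator}(b), and \eqref{eq:schedule},
\[
e_{j+1,0}\le\|Q_{j,K}-Q_{\tau_{j+1}}^\star\|_\infty
\le d(e_{j,K},\epath)+\frac{\gamma\Lref}{1-\gamma}(\tau_j-\tau_{j+1})
\le\Rloc .
\]
By induction \(e_{J,0}\le\Rloc\), and \eqref{eq:stage} at \(j=J\) proves both
theorems.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
This is the within-stage argument for \(j\ge1\) with
\(\delta=\kappa=\varepsilon=0\). Lemma~\ref{lem:scalar} applies with
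\(\rho=\lambda=\rho_\tau(\Rloc,0)\) and \(E=0\).
\end{proof}

\section{Proofs for the Hard FQI Continuation}
\label{app:hard}

\begin{proof}[Proof of Theorems~\ref{thm:hard} and~\ref{thm:fshard}]
Put \(p:=\alpha(1+\beta/2)>1\) and
\(C_2:=\{2C_G(2\Cint)^\beta/(1-\gamma)\}^{1/2}\). In either theorem, take as
the radius any \(\bar R>0\) with
\begin{equation}
\label{eq:radius}
2\Cint\bar R^\alpha\le1,
\qquad
2C_1C_2\bar R^{p-1}\le(1-\sqrt\gamma)/2 .
\end{equation}
In Theorem~\ref{thm:hard}, hard update \(k\) is a \((\delta,\kappa)\)-update
for \((0,\mu_k^{\mathrm h})\) with \(\delta=\kappa=0\). In
Theorem~\ref{thm:fshard}, apply Lemma~\ref{lem:regression} conditionally with
\(\eta'=\eta/K_{\mathrm{hard}}\). With probability at least \(1-4\eta\), the
conclusion of Theorem~\ref{thm:fs} holds and every hard update is such an
update with \((\delta,\kappa)=(\delta_{\mathrm{reg,h}},\delta_{w,\mathrm h})\).
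Work on this event.

Let \(e_k:=\|Q_k^{\mathrm h}-\Qh\|_{2,\muh}\). The annealing bound,
\eqref{eq:interp}, Lemma~\ref{lem:operator}(b) with \(\tau'=0\), and
\eqref{eq:switch} give \(e_0\le\|Q_{J,K}-\Qh\|_\infty\le\bar R\).

Suppose that \(e_k\le\bar R\). Put \(H:=Q_k^{\mathrm h}-\Qh\), so that
\(u:=\|H\|_\infty\le\Cint e_k^\alpha\le1/2\) by H1 and \eqref{eq:interp}. Let
\(\pi\) and \(\pi^\star\) be the greedy policies of \(Q_k^{\mathrm h}\) and
\(\Qh\), and let \(D\) be the set of states where they differ. On \(D\) we have
\(G\le2u\), and \(D\) is empty if \(u=0\). Hence H2 gives
\[
h:=\{2\xih(D)/(1-\gamma)\}^{1/2}\le C_2e_k^{\alpha\beta/2}.
\]
This quantity controls both the Bellman step and the change of occupancy. In
both bounds we use \(\gamma\muh P\le\xih\), which follows from
\eqref{eq:balance}.

\emph{Bellman step.}
Lemma~\ref{lem:operator}(a) bounds the squared difference of the two state
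values by \(\pi^\star H^2+u^2\mathbf 1_D\). Jensen's inequality and
\eqref{eq:balance} then give
\[
\|\T_0Q_k^{\mathrm h}-\Qh\|_{2,\muh}
\le\{\gamma e_k^2+u^2\xih(D)\}^{1/2}
\le\sqrt\gamma\,e_k+C_1he_k^\alpha .
\]

\emph{Change of occupancy.}
By \eqref{eq:balance}, the signed measure \(\Delta:=\mu_k^{\mathrm h}-\muh\)
satisfies \(\Delta=\gamma\Delta P_\pi+\gamma\muh(P_\pi-P_{\pi^\star})\). The
total mass \(\|\Delta\|_1\) of \(|\Delta|\) therefore obeys
\(\|\Delta\|_1\le\gamma\|\Delta\|_1+2\xih(D)\). Since
\((\sqrt x-\sqrt y)^2\le|x-y|\), we get
\(\Hel(\mu_k^{\mathrm h},\muh)\le\|\Delta\|_1^{1/2}\le h\). By the triangle
inequality, \(Q_{k+1}^{\mathrm h}\) is a \((\delta,\kappa+h)\)-update for the
fixed pair \((0,\muh)\).

\emph{Recursion.}
With \(z:=\max\{e_k,e_{k+1}\}\), Lemma~\ref{lem:update} now gives
\[
e_{k+1}\le\sqrt\gamma\,z+2C_1hz^\alpha+\delta+C_1\kappa z^\alpha
\le\frac{1+\sqrt\gamma}2\,z+\delta+C_1\kappa z^\alpha .
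\]
The last step uses \eqref{eq:radius} and
\(hz^\alpha\le C_2e_k^{p-1}e_k^{1-\alpha}z^\alpha\le C_2\bar R^{p-1}z\).
Apply Lemma~\ref{lem:scalar} with \(\lambda=(1+\sqrt\gamma)/2\). In the
population case, \(\rho=\lambda\) and \(E=0\) give Theorem~\ref{thm:hard}. In
the empirical case, \(\rho=(1+\lambda)/2=\rho_{\mathrm{hard,fs}}\) and
\(E=\err_{\mathrm{hard}}\) give Theorem~\ref{thm:fshard}.
\end{proof}

\end{document}
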